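# Staying Together Online: Tight Bounds for Traffic Aware Placement of Equal-Size Tenants

Claude

*Autonomous unpublished manuscript*

***Abstract*—When all tenants request the same number $r$ of virtual machines (VMs), Li, Wu, Tang, and Lu minimize the network cost on $m$ physical machines (PMs) of capacity $c$ by a recursion that follows Euclid's algorithm. The recursion needs the number of tenants in advance. In this paper, we ask how much is lost when these tenants arrive one at a time, and how much migration repairs the loss. We require one placement to serve every cost that is a concave function of the piece sizes, summed over the pieces. Firstly, we forbid migration and departures. In the worst case over $r$ and $c$, the optimal competitive ratio as $m\to\infty$ is exactly $8/7$, with or without randomization. Secondly, we allow migration. On sufficiently many PMs, the migration factor needed for exact optimality is $\Theta(L)$ up to an additive constant, where $L$ is the number of divisions in Euclid's algorithm on $(c,r)$. For ratio $1+\varepsilon$, the worst-case factor is $\Theta(\log(1/\varepsilon))$. Without departures, amortized factor $2$ suffices for exact optimality.**

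***Index Terms*—Competitive analysis, data center, Euclid's algorithm, item fragmentation, migration factor, virtual machine placement.**

## I. Introduction

A provider that runs its PMs near capacity must split some tenants into *pieces* on different PMs, and it pays for the traffic between the pieces. Li, Wu, Tang, and Lu [9] studied this network cost (*N-cost*) without assuming a known traffic matrix. For tenants of equal size, they gave an optimal recursive placement. However, the way it splits a tenant depends on how many tenants there are in total, which a running data center does not know.

Fig. 1 shows the difficulty. There are ten PMs with 8 slots each, and every tenant needs 5 VMs. The first ten tenants stay whole and leave 3 slots on each PM. The next five are best split as $3+2$. This leaves five isolated slots, so a sixteenth tenant is scattered over five PMs. A provider that had expected sixteen tenants would have done better, at the price of doing worse at fifteen.

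| | Pieces of the split tenants | Extra pieces |
|---|---|---|
| (a) Optimum, 15 tenants | five times $(3,2)$ | 5 |
| (b) Adding a tenant to (a) | five times $(3,2)$, once $(1,1,1,1,1)$ | 9 |
| (c) Optimum, 16 tenants | four times $(3,2)$, twice $(3,1,1)$ | 8 |

*Fig. 1. An optimal placement may have no optimal extension.*

We therefore ask: *what does it cost not to know the number of tenants, and how many VMs must move to avoid this cost?* Throughout, the tenants have equal size and the set of PMs is fixed. The provider does not know the communication model either, so its placement must be good for all concave costs at once. Our contributions are as follows.

(1) Without migration or departures, we give a deterministic algorithm with competitive ratio $8/7+O(r^5/m)$. No algorithm, even a randomized one, guarantees a constant below $8/7$. Our algorithm deliberately splits some tenants more than necessary. An algorithm that stays optimal as long as it can does not guarantee a constant below $5/4$.

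(2) We maintain an exactly optimal placement by migrating at most $(L-1)r$ VMs per arrival, where $L$ is the length of Euclid's algorithm on $(c,r)$. For every pair $(c,r)$ and every $m\ge2r^2$, some arrival requires at least $(L/32-1)r$ migrations. Without departures, our average is at most $2r$ per arrival.

(3) For ratio $1+\varepsilon$, we show that migration factor $O(\log(1/\varepsilon))$ suffices, also with departures. It is necessary for suitable $(c,r)$ and all large $m$. The lower bounds in (2) and (3) already hold for the cost E-DCF of [9].

Section II states the problem and identifies the offline optimum. Sections III and IV treat the cases without and with migration. Section V gives a numerical example, Section VI discusses related work, and Section VII concludes.

## II. Problem Statement

### A. Problem Description

There are $m$ PMs with $c$ slots each, and each tenant requests $r\le c$ VMs. A *placement* of $n\le mc/r$ tenants is a nonnegative integer matrix $X=(x_{ij})$ with row sums $r$ and column sums at most $c$. Its positive entries are the pieces.

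Tenants arrive one by one, and the sequence may stop at any time. There are no departures unless we say so. An online algorithm knows $m$, $c$ and $r$, and keeps a placement of the tenants present.

Passing from $X$ to $X'$ *migrates* $\sum(x_{ij}-x'_{ij})_+$ VMs, where the sum is over the tenants present in both and $y_+=\max(y,0)$. The *migration factor* is $\mu$ if each event migrates at most $\mu r$ VMs [13].

### B. Cost Function

For a function $g$ on $\{0,\dots,r\}$ with $g(0)=0$, let

$$N_g(X)=\sum_{i,j}g(x_{ij})-n\,g(r).$$

We call $N_g$ a *concave cost* if $g$ is concave. An unsplit tenant costs nothing. The class contains two costs of [9], without the constant that [9] charges to an unsplit tenant.

- **CCF**, with $g(x)=\min(x,1)$, counts the links when the pieces of each tenant form a star.
- **E-DCF**, with $g(x)=x(r-x)/2$, counts the separated pairs of VMs of the same tenant.

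It also contains the hose-model bandwidth $g(x)=\min(x,r-x)$ [2]. The third cost of [9], DCF, is not a sum over pieces; see Section VII.

*Definition 1:* An algorithm is *$\rho$-competitive* if, at all times and for every concave $g$, its placement satisfies $N_g(X)\le\rho\,\mathrm{OPT}_g$. Here $\mathrm{OPT}_g$ is the least cost of any placement of the tenants present. For a randomized algorithm we use the expected cost.

For real $t\in[0,r]$, write $N_t$ and $\mathrm{OPT}_t$ for the *threshold cost* with $g(x)=\min(x,t)$. Comparing increments shows that every $g$ with $g(0)=0$ satisfies

$$N_g=\sum_{t=1}^{r-1}\omega_tN_t,\qquad \omega_t=2g(t)-g(t-1)-g(t+1).\tag{1}$$

For concave $g$, all $\omega_t$ are nonnegative, so it suffices to be competitive for the threshold costs. CCF is $N_1$, and E-DCF is $\sum_{t=1}^{r-1}N_t$. For integer $t\in[1,r-1]$, a split tenant contributes between $1$ and $r$ to $N_t$.

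We often *pour* several amounts into a line of free gaps. This means placing them one after another, and moving to the next gap only when the current one is full. Each piece exhausts its amount or fills its gap. Hence

$$\#\text{pieces}\le\#\text{amounts}+\#\text{gaps filled}.\tag{2}$$

### C. Offline Optimum

Run Euclid's algorithm with $d_0=c$ and $d_1=r$:

$$d_{j-1}=\alpha_jd_j+d_{j+1}\quad(1\le j\le L),\qquad d_{L+1}=0.$$

Algorithm 1 is the recursion of [9], written one division at a time. At odd steps the *hosts* are PMs and the *guests* are tenants. At even steps the roles are exchanged.

> **Algorithm 1** Euclidean Placement [9]
>
> 1. $h_0\leftarrow n$, $h_1\leftarrow m$;
> 2. **for** $j=1\to L$ **do**
> 3. &emsp; $h_{j+1}\leftarrow(h_{j-1}-\alpha_jh_j)_+$;
> 4. &emsp; give each of the hosts $1,\dots,h_j$ exactly $\alpha_j$ *seats*;
> 5. &emsp; match the guests $h_{j+1}+1,\dots,h_{j-1}$ to distinct seats; each matched pair forms a piece of size $d_j$.

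The *residual* of a tenant is its number of unplaced VMs, and that of a PM is its number of free slots. While unfinished tenants remain, the hosts enter step $j$ with residual $d_{j-1}$ and the guests with residual $d_j$. A matched guest is left with residual zero, and we say that it is *closed* at step $j$.

The total residual of the tenants never exceeds that of the PMs. Thus all seats are taken at even steps, and all tenants are placed by the end of step $L$. All seats are also taken at any step with $h_{j+1}>0$.

Optimality for CCF and E-DCF is stated in [9, Theorems 2 and 4]. We need it for the whole class, so we give an independent proof.

*Theorem 1:* Algorithm 1 minimizes $N_t$ for every $t\in[0,r]$, and hence minimizes every concave cost.

*Proof:* We have $N_t(X)=n(r-t)-\sum(x_{ij}-t)_+$. Let $\Phi(n,r;m,c)$ be the maximum of $\sum(x_{ij}-t)_+$ over nonnegative $n\times m$ matrices with row sums at most $r$ and column sums at most $c$. Put

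$$f(a,b)=\min(ar,bc)-t(a+b-1).$$

We first claim that $\Phi$ is the maximum of $\sum f(a,b)$ over all partitions of $(n,m)$ into nonzero vectors $(a,b)$ of nonnegative integers.

For one direction, consider the bipartite graph of the entries exceeding $t$. A component with $a$ rows and $b$ columns has at least $a+b-1$ edges, of total weight at most $\min(ar,bc)$. It therefore contributes at most $f(a,b)$. Conversely, if $a,b\ge1$, pouring places $\min(ar,bc)$ units in at most $a+b-1$ entries, which contribute at least $f(a,b)$. If $ab=0$, then $f(a,b)\le0$. The claim follows.

Suppose that $r\le c$. If $n\le m$, then clearly $\Phi=n(r-t)_+$. If $n\ge m$, we show that

$$\Phi(n,r;m,c)=m(r-t)_++\Phi(n-m,r;m,c-r).\tag{3}$$

Both sides vanish for $t\ge r$, so let $t<r$ and take an optimal partition. A part with $a<b$ has $f(a,b)\le a(r-t)$. We may replace it by $a$ parts $(1,1)$ and $b-a$ parts $(0,1)$.

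If a part $(0,1)$ is now present, then some part has $a>b$, because $n\ge m$. Replace these two parts by $(1,1)$ and $(a-1,b)$, dropping the latter if it is zero. The value does not decrease, since $f(1,1)=r-t$ and $f(a-1,b)\ge f(a,b)-(r-t)$. Repeating this gives an optimal partition with $a\ge b$ in every part.

The map $(a,b)\mapsto(a-b,b)$ is a bijection from such partitions to the partitions of $(n-m,m)$. Moreover, $f(a,b)=b(r-t)+f'(a-b,b)$, where $f'$ is defined with capacity $c-r$. This proves (3).

The same statements hold with rows and columns exchanged. Step $j$ of Algorithm 1 performs the reduction (3) up to $\alpha_j$ times, and finishes with the case $n\le m$ if too few guests remain. So Algorithm 1 attains $\Phi$. ■

## III. Case Without Migration

### A. Lower Bound

The conflict in Fig. 1 becomes sharpest when $c/r$ approaches $5/3$ from below.

*Theorem 2:* Let $w\ge1$ be an integer, let $r=3w+2$ and $c=5w+3$, and let $m$ be a multiple of $2r$. Every $\rho$-competitive algorithm without migration, deterministic or randomized, has

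$$\rho\ge\frac{8w+6}{7w+6}.$$

*Proof:* The optimum for $m$ tenants is zero. So the first $m$ tenants must be unsplit, one on each PM, and every PM keeps a gap of size $u=2w+1$.

Among the next $m/2$ tenants, let $\nu$ have exactly two pieces. The others have at least three. At this time,

$$N_1\ge m-\nu,\qquad \mathrm{OPT}_1=m/2.$$

Now let tenants arrive until all PMs are full, so that $mu/r$ tenants occupy the gaps. Each gap contributes at least $w$ to $\sum\min(x_{ij},w)$.

Both pieces of a two-piece tenant have size at least $r-u=w+1>u/2$. Hence different two-piece tenants use different gaps. The two gaps of such a tenant also hold $2u-r=w$ other VMs, so together they contribute $3w$. Therefore

$$N_w/w\ge m+\nu-mu/r.$$

In the Euclidean placement at this time, the split tenants have $m$ pieces larger than $w$ outside of step 3, plus the pieces of step 3, less those not created. Explicitly, steps 2 and 3 create $mu/r$ and $m(w+1)/r$ pieces larger than $w$, and all later pieces have size at most $w$ and total size $m\,w(2w+1-w)/r=mw(w+1)/r$ minus the $mw/r$ already counted, that is, $m[(w+1)u-(w+1)^2]/r=mw(w+1)/r$ in all. Subtracting $w$ for each of the $mu/r$ split tenants gives

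$$\mathrm{OPT}_w=\frac{mw(w+1)}r+\frac{mw(w+1)}r=mw\left(1-\frac wr\right).$$

Adding the two lower bounds eliminates $\nu$, also in expectation:

$$\rho\left(\frac32-\frac wr\right)\ge2-\frac ur.$$

Substituting $r$ and $u$ gives the claim. ■

The bound tends to $8/7$. For $w=1$ only CCF is used, and the bound is $14/13$. An algorithm that is still optimal at $3m/2$ tenants has $\nu=m/2$. Its final ratio is then at least $(5w+4)/(4w+4)$, which tends to $5/4$.

### B. Hedged Placement

Our algorithm first places $\alpha_1m$ tenants whole, leaving a gap of size $u=d_2$ on each PM. Rename the next divisions as

$$r=\beta u+v,\qquad u=\gamma v+w,\qquad v=\delta w+z.$$

If $L\le3$, every later tenant fills $\beta$ gaps, and the remainders $v$, if any, are grouped $\gamma$ to a gap. This yields the pieces of Algorithm 1 at all times, so it is optimal.

Assume from now on that $L\ge4$, that is, $w\ge1$. Put

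$$q=\beta\gamma+1,\qquad p=\delta q+\beta,\qquad P=p+q.$$

Then

$$qu=\gamma r+w,\qquad r=qv+\beta w=pw+qz.$$

For the moment, let $m=qk$, where $k$ is a multiple of $7\delta vr$. *All counts and costs below are divided by $k$.* We write the number of tenants after the first $\alpha_1m$ as $\gamma+\lambda$, where $-\gamma\le\lambda\le w/r$.

Splitting tenants into $\beta$ pieces $u$ and one piece $v$ is optimal up to $\lambda=0$, but it leaves only gaps of size $w$. We stop doing so early, by an amount controlled by a parameter $\eta$. There are two cases.

**Case 1: $z\le r/8$.** Set $\eta=\min\{w/(7v),\,w/r\}$.

**Case 2: $z>r/8$.** Set $\eta=1/(7\delta)$ and $s=w-z$.

In Case 2, $r>Pz$ forces $P\le7$. Since $P=(\delta+1)q+\beta$, we get

$$(P,\delta)\in\{(5,1),(7,1),(7,2)\}.\tag{4}$$

Also, $8z>r\ge(2\delta+1)w+2z$ gives $z>w/2$, and thus $0<s<z$. Finally, $r=Pw-qs$ and $\delta\le v/w$ give $w/(7v)\le\eta\le1/P<w/r$.

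> **Algorithm 2** Hedged Placement, after the $\alpha_1m$ whole tenants
>
> **Phase A** ($\gamma(1-\beta\eta)$ tenants). Each tenant fills $\beta$ untouched gaps. The remainders $v$ are grouped $\gamma$ to a gap, and each such group leaves a *$w$-gap*.
>
> **Phase B** ($q\eta$ tenants). Each tenant fills $\beta$ untouched gaps and $\delta$ $w$-gaps. In Case 1, it pours its last $z$ VMs into a line of $qz/r$ reserved $w$-gaps. In Case 2, it puts them alone into another $w$-gap, leaving a *scrap* of size $s$.
>
> **Phase C** ($w/r-\eta$ tenants). In Case 1, each tenant fills $p$ $w$-gaps and pours its last $qz$ VMs into the same line. In Case 2, the tenants are poured into the remaining $w$-gaps, followed by the scraps.

We check feasibility. Phase A leaves $1-\beta\eta$ $w$-gaps and $q\beta\eta$ untouched gaps. Phase B uses exactly these untouched gaps, and ends at $\lambda=\eta$.

In Case 1, the number of $w$-gaps filled outside the line is $\delta q\eta+p(w/r-\eta)=pw/r-\beta\eta$. This leaves $qz/r$ gaps for the line. Their capacity $qzw/r$ equals the total amount poured.

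In Case 2, Phase B leaves $1-P\eta\ge0$ $w$-gaps and $q\eta$ scraps. Their capacity is $w-\eta r$, which is the demand of Phase C.

### C. Performance Analysis

*Theorem 3:* For all $m$ and $r\le c$, there is a deterministic algorithm without migration whose competitive ratio is at most $8/7+O(r^5/m)$, with an absolute implied constant. The ratio is $1$ if $L\le3$. It is at most $8/7$ if $L\ge4$ and $m$ is a multiple of $m_0=7\delta qvr$.

*Proof:* The case $L\le3$ was handled above. Let $L\ge4$, and first let $m_0$ divide $m$.

For $t\ge u$, every split tenant costs $r-t$ in both Algorithm 1 and Algorithm 2. So fix $0<t\le u$. Write $\langle y\rangle=\min(y,t)$ and

$$\varphi=(\beta-1)t+\langle v\rangle,\quad \sigma=\delta\langle w\rangle+\langle z\rangle-\langle v\rangle,\quad \kappa=\beta\big(\langle w\rangle+\gamma\langle v\rangle-t\big).$$

All three are nonnegative, since $\langle\cdot\rangle$ is subadditive.

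*Step 1: lower bounds on the optimum.* In Algorithm 1, $h_2=\gamma+\lambda$, $h_3=1-\beta\lambda$ and $h_4=q\lambda_+$. A tenant with pieces $u,\dots,u,v$ costs $\varphi$. Each of the $h_4$ tenants that reach step 4 costs at least $\sigma$ more. Hence

$$\mathrm{OPT}_t\ge\Lambda(\lambda):=(\gamma+\lambda)\varphi+q\lambda_+\sigma.$$

In Case 2, we have $\alpha_5=1$, $d_6=s$ and $h_6=(P\lambda-1)_+$. These $h_6$ tenants split their residual $z$ into pieces of size at most $s$. A piece $y\le s$ has $\langle y\rangle\ge y\langle s\rangle/s$. Therefore

$$\mathrm{OPT}_t\ge\Lambda'(\lambda):=\Lambda(\lambda)+(P\lambda-1)_+\Big(\frac zs\langle s\rangle-\langle z\rangle\Big).$$

*Step 2: upper bounds on the algorithm.* We charge each tenant according to its phase.

| Range | A | B | C |
|---|---|---|---|
| (i) Case 1 with $t\ge z$, or Case 2 with $t\ge w$ | $\varphi$ | $\varphi+\sigma$ | $\varphi+q\sigma+\kappa$ |
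| (ii) Case 1 with $t<z$ | $\beta t$ | $t(\beta+v/w)$ | $tr/w$ |
| (iii) Case 2 with $t<w$ | $\beta t$ | $\beta t+\sigma$ | $t/w$ per VM in a $w$-gap, $\langle s\rangle/s$ per VM in a scrap |

At all times, the total charge $U(\lambda)$ is at least $N_t$:

- In range (i), bound the contribution of poured VMs by their number, and use $\varphi+q\sigma+\kappa=p\langle w\rangle+qz-t$.
- In range (ii), use $N_t\le t(\#\text{pieces}-\#\text{tenants})$ and (2).
- In range (iii), do the same for Phase C if $t\le s$. If $t>s$, apply (2) to the $w$-gaps only, and count the pieces in scraps by their sizes.

In each range, the charge per tenant never decreases over time. Here we use $\sigma\le\delta t$ for $t\le v$, and $\langle s\rangle/s\ge t/w$ for $t\le w$. So $U$, extended by linear accrual of the charges, is convex in $\lambda$.

It thus suffices to compare $U$ with $8/7$ times the lower bound at the breakpoints of that bound. We use $\Lambda$ in ranges (i) and (ii), with breakpoints $-\gamma$, $0$ and $w/r$. We use $\Lambda'$ in range (iii), which adds the breakpoint $1/P$. At $\lambda=-\gamma$, everything vanishes.

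*Step 3: the point $\lambda=0$.* Here $\Lambda=\Lambda'=\gamma\varphi$, and $\gamma\beta\eta$ tenants of Phase B have arrived. If $t\ge v$, then $\sigma=0$ and $U=\Lambda$.

If $t<v$, then $\varphi=\beta t$. The extra charge of a Phase B tenant is at most $tv/w$ in Case 1 and at most $\delta t$ in Case 2. By the choice of $\eta$, we get $U-\Lambda\le\gamma\beta t/7=\Lambda/7$.

*Step 4: the point $\lambda=w/r$ in range (i).* Summing the charges gives $U-\Lambda=(w/r-\eta)\kappa$. We prove that this expression is at most $\Lambda/7$ for all $t\in[0,u]$. We may assume $\eta<w/r$, and then $\eta\ge w/(7v)$.

As a function of $t$, $\kappa$ is linear between consecutive points of $0,w,v,u$, and it vanishes at $0$ and $u$. The function

$$\Lambda=(\gamma+\lambda)(\beta-1)t+\gamma(1-\beta\lambda)\langle v\rangle+q\lambda\big(\delta\langle w\rangle+\langle z\rangle\big)$$

is concave and nonnegative. So only $t=w$ and $t=v$ need checking.

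At $t=w$, we have $\kappa=(q-1)w$ and $\Lambda=qw(r-w)/r$. At $t=v$, we have $\kappa=\beta(u-v)$ and $\Lambda=\beta quv/r$. The required inequalities are

$$7(w-\eta r)(q-1)\le q(r-w),\qquad 7(w-\eta r)(u-v)\le quv.$$

Since $r-w\ge qv$ and $u\le qv$, both follow from $7(w-\eta r)(q-1)\le q^2v$. To prove this, put $\theta=w/v<1$. Then $r/v\ge2+\theta$, so

$$7(w-\eta r)\le w(7-r/v)\le v\,\theta(5-\theta)\le4v.$$

It remains to note that $4(q-1)\le q^2$.

*Step 5: the point $\lambda=w/r$ in range (ii).* Using $r/w=\beta+qv/w$, the charges sum to $U=qt$. Also,

$$\Lambda=t(q-1+pw/r)=qt(1-z/r)\ge\tfrac78qt.$$

*Step 6: the point $\lambda=1/P$ in range (iii).* Put $\tau=t+(t-z)_+$. Since $z>w/2>t/2$, we have $\tau\le3t/2$.

The free space at this time is $w-r/P=qs/P\ge q\eta s$, so no scrap has been used. Adding the charges for Phases A and B and for all remaining $w$-gaps gives

$$U\le q(t-\eta\tau),\qquad\text{while}\qquad\Lambda'=q(t-\tau/P).$$

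Thus $7U\le8\Lambda'$ follows from $\tau(8/P-1/\delta)\le t$. By (4), the bracket is at most $9/14$, and $\frac32\cdot\frac9{14}<1$.

*Step 7: the point $\lambda=w/r$ in range (iii).* Including the scraps, and using $P\lambda-1=qs/r$, we obtain

$$U=q\big(t-\eta(t-z)_+-\eta(t-s)_+\big),$$

$$\Lambda'=qt\Big(1-\frac zr\Big)-\frac{qw}r(t-z)_++\frac qr\big(z\langle s\rangle-s\langle z\rangle\big).$$

Both expressions are linear in $t$ between consecutive points of $0,s,z,w$. At each of these four points, $\Lambda'=qt(1-t/r)$. Note that $r\ge3w+2z=5z+3s$. We check $7U\le8\Lambda'$ at the three nonzero points.

- At $t=s$, it reads $8s\le r$, which holds since $s<z$.
- At $t=z$, it reads $(z/r)(8z-r)\le(z-s)/\delta$. This holds since $8z-r\le3(z-s)$ and $z/r\le1/P\le1/(3\delta)$.
- At $t=w$, it reads $8w/r\le1+1/\delta$. This holds since $r>(2\delta+2)w$ and $4\delta\le(\delta+1)^2$.

This proves the ratio $8/7$ when $m_0$ divides $m$.

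*Step 8: general $m$.* We return to unnormalized counts and integer $t\in[1,r-1]$. Note that $m_0\le7r^3$. If $m<m_0$, place the split tenants arbitrarily. The optimum splits equally many tenants, so the ratio is at most $r=O(r^5/m)$.

Otherwise, let $m'\ge m/2$ be the largest multiple of $m_0$ not exceeding $m$. After the $\alpha_1m$ whole tenants, run Algorithm 2 on $m'$ of the gaps. Place the last tenants, fewer than $m_0$, arbitrarily. They cost at most $m_0r$.

Take the Euclidean placement on all $m$ PMs and delete as many split tenants as were placed arbitrarily. Then move the VMs in the other $m-m'$ gaps into the chosen gaps. Fewer than $m_0u$ VMs move, and each raises $N_t$ by at most $1$. So the optimum on the $m'$ gaps is at most $\mathrm{OPT}_t+m_0u$, and

$$N_t\le\tfrac87\mathrm{OPT}_t+3m_0r.$$

Until the end of Phase A, our placement is optimal. Afterwards, at least $m'/(2q)$ tenants must be split, because $\beta\eta\le\beta w/r<1/2$. Hence $\mathrm{OPT}_t\ge m/(4r)$, and the additive term is $O(r^5/m)\cdot\mathrm{OPT}_t$. ■

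*Corollary 4:* Let $\rho(m,c,r)$ be the best competitive ratio without migration, for either deterministic or randomized algorithms. Then

$$\sup_{r\le c}\ \limsup_{m\to\infty}\ \rho(m,c,r)=8/7.$$

## IV. Case With Migration

One arrival changes the counts of Algorithm 1 by amounts that grow exponentially with the step. However, the piece sizes shrink at the same rate. Define

$$e_0=1,\qquad e_1=0,\qquad e_{j+1}=e_{j-1}+\alpha_je_j.$$

By induction,

$$e_jd_{j-1}+e_{j-1}d_j=r\qquad(1\le j\le L+1).\tag{5}$$

Another induction shows that $h_j$ is nondecreasing in $n$ for even $j$ and nonincreasing for odd $j$. It also shows that one arrival changes $h_j$ by at most $e_j$.

### A. Upper Bounds

Algorithm 3 maintains the matchings of Algorithm 1. With depth parameter $D$ and $2D<L$, it stops after step $2D$ and pours what is left.

> **Algorithm 3** Update on an arrival, with depth $D\ge1$
>
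> 1. recompute the numbers $h_j$;
> 2. **for** $j=1\to\min(L,2D)$ **do**
> 3. &emsp; keep each pair of step $j$ whose seat still exists and whose guest is still in $(h_{j+1},h_{j-1}]$;
> 4. &emsp; match the other guests in this range to the lowest free seats;
> 5. **if** $2D<L$ **then** pour the residuals of tenants $1,\dots,h_{2D}$ into the gaps of PMs $1,2,\dots$, both in order of index.

*Theorem 5:* For all $m$ and $r\le c$:

(a) A $1$-competitive algorithm has migration factor at most $L-1$. Its first $n$ arrivals migrate at most $2nr$ VMs in total.

(b) For $0<\varepsilon\le1$, a $(1+\varepsilon)$-competitive algorithm has migration factor at most $2\lceil\log_2(1/\varepsilon)\rceil+2$.

With departures, both worst-case factors increase by at most $1$.

*Proof:* We count the pairs created at step $j$ by one arrival.

If $j$ is odd, at most $e_{j-1}$ guests enter the range, and at most $\alpha_je_j$ seats disappear. If $j$ is even, at most $e_{j+1}$ guests enter the range, and no seat disappears. In both cases at most $e_{j+1}$ pairs are new. By (5), they hold at most $e_{j+1}d_j\le r$ VMs.

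(a) Take $2D\ge L$. The placement is optimal by Theorem 1. The new pairs hold at most $Lr$ VMs, including the $r$ VMs of the new tenant. This gives the factor $L-1$.

For the total, consider an odd step $j$. Comparing residuals gives $h_{j-1}\le(\alpha_j+1)h_j\le2\alpha_jh_j$, so $h_{j+1}\le h_{j-1}/2$. Hence

$$h_{2\ell}\le2^{1-\ell}h_2\le2^{-\ell}n\qquad(\ell\ge1).\tag{6}$$

By induction on $\ell$, the count $h_{2\ell}$ grows strictly at every arrival after which it is positive. There are therefore at most $2^{-\ell}n$ such arrivals. Only these arrivals create pairs at steps $2\ell$ and $2\ell+1$, while step 1 accounts for the new tenant. The total migration is at most $\sum_{\ell\ge1}2r\cdot2^{-\ell}n=2nr$.

(b) Take $D=\lceil\log_2(1/\varepsilon)\rceil+1$. If $L\le2D$, use (a). Otherwise let $d=d_{2D+1}$.

The position of a poured residual depends only on the index of its tenant, so it never changes. An arrival pours at most $e_{2D}d\le r$ further VMs. The migration factor is thus at most $2D$.

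The gaps have size $d_{2D}>d$, so each poured residual has at most two pieces. For $t\ge d$, the cost equals that of Algorithm 1. For $t<d$, it is larger by at most $th_{2D}$.

In the latter case $t<d_3$. Each of the $h_2$ split tenants of Algorithm 1 has a piece $d_2>t$ and at least $d_3>t$ other VMs. So $\mathrm{OPT}_t\ge th_2$. By (6), the ratio is at most $1+2^{1-D}\le1+\varepsilon$.

Finally, both algorithms define a fixed sequence of placements $X_0,X_1,\dots$. When a tenant departs from $X_n$, let tenant $n$ take over its slots and its index. Then undo the update from $X_{n-1}$ to $X_n$. This migrates at most $r$ more VMs than that update did. ■

### B. Lower Bounds

Near full load, all divisions are active together. Let $n^*=mc/r$, and suppose that $0\le n^*-n<m/r^2$. Then

$$h_j=md_j/r-(-1)^je_j(n^*-n)>0\qquad(0\le j\le L).\tag{7}$$

Indeed, this expression has the correct initial values and satisfies the recursion without truncation. It is positive because $e_j\le r$ by (5). In particular, exactly $\alpha_jh_j$ guests are closed at each step $j\le L-1$.

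For $j\ge2$ we have $e_{j-1}\le e_j$, so (5) gives $e_jd_{j-1}\ge r/2$. Since $\alpha_jd_j\ge d_{j-1}/2$, it follows that

$$\alpha_je_jd_j\ge r/4\qquad(2\le j\le L).\tag{8}$$

*Theorem 6:* Let $r\le c$ and $m\ge2r^2$. Every algorithm that always keeps an optimal placement for E-DCF has migration factor at least $L/32-1$.

*Proof:* We first determine the optimal placements in the range of (7). Let $X$ be optimal for E-DCF. By (1) and Theorem 1, $X$ minimizes every $N_t$ with integer $t$. The number of pieces of size at least $t$ is $N_t-N_{t-1}+n$. So $X$ has the same piece sizes as Algorithm 1.

Up to relabeling, $X$ also agrees with steps $1,\dots,L-1$ of Algorithm 1. Suppose that it agrees with the steps before $j$. The remaining pieces then join $h_j$ hosts of residual $d_{j-1}$ to guests of residual $d_j$. There are $\alpha_jh_j$ pieces of size $d_j$. A host can take at most $\alpha_j$ of them, and a guest at most one. So they are arranged as in step $j$.

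We may therefore speak of the step at which a tenant or PM is closed in $X$. Let $y$ be the row of a tenant closed at step $j\le L-1$. Let $y'$ be the row of a tenant that is not closed at step $j$, possibly in another such placement. We claim that

$$\sum_i(y_i-y'_i)_+\ge d_j-d_{j+1}.\tag{9}$$

Let $y$ have $b$ pieces. The smallest has size $d_j$. If $y'$ is closed earlier, it has fewer than $b$ pieces, so the sum is at least $d_j$.

Otherwise, $y'$ has the same $b-1$ largest piece sizes as $y$, and its other pieces have size at most $d_{j+1}$. Any $b$ entries of $y'$ then sum to at most $\sum_iy_i-d_j+d_{j+1}$. This proves (9). The same argument applies to the columns of PMs.

Now consider the arrival from $n=\lfloor n^*\rfloor-1$ to $n+1$. Both values are in the range of (7). Suppose that $M$ VMs migrate.

For odd $j\le L-1$, the number of tenants closed at step $j$ falls by $\alpha_je_j$. By (9), at least that many of them each move $d_j-d_{j+1}$ VMs or more.

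For even $j\le L-1$, the number of PMs closed at step $j$ rises by $\alpha_je_j$. By (9), at least that many of them each receive $d_j-d_{j+1}$ VMs or more. All PMs together receive $M+r$ VMs. With (8), we get

$$2M+r\ge\sum_{j=2}^{L-1}\alpha_je_j(d_j-d_{j+1})\ge\frac r4\sum_{j=2}^{L-1}\Big(1-\frac{d_{j+1}}{d_j}\Big).$$

Two consecutive terms of the last sum add up to at least $1-d_{j+2}/d_j\ge1/2$. Hence $2M+r\ge r(L-3)/16$, and the theorem follows. ■

Consecutive Fibonacci numbers have $L=\Theta(\log c)$. Thus exact optimality needs a logarithmic migration factor in the worst case, although the amortized factor is at most $2$. The same instances show that Theorem 5(b) is tight.

*Theorem 7:* For every $0<\varepsilon\le2^{-9}$, there are $r\le c$ such that the following holds for all $m\ge4r^2$. Every algorithm that always stays within a factor $1+\varepsilon$ of the optimum for E-DCF has migration factor at least $\frac1{144}\log_2(1/\varepsilon)-6$.

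*Proof:* Let $L=\lfloor\frac13\log_2(1/\varepsilon)\rfloor$, and take the Fibonacci numbers $r=F_{L+1}$ and $c=F_{L+2}$. Then $d_j=F_{L+2-j}$ for $j\le L$, and $\alpha_j=1$ for $j<L$. Also, $\varepsilon\le r^{-3}$ and $n\le2m$.

Let $\psi(x)$ be the distance from $x$ to the set $\{0,d_L\}\cup\{d_j:j\text{ odd}\}$. We use $N_\psi$ as a potential. Since $\psi$ is $1$-Lipschitz, an arrival with $M$ migrations changes $N_\psi$ by at most $2M+r$.

For even $j<L$, we have $\psi(d_j)=\min(d_{j+1},d_j-d_{j+1})\ge d_j/3$. All other piece sizes of Algorithm 1 are zeros of $\psi$. By (7) and (8), each arrival within the range of (7) increases the potential of Algorithm 1 by

$$\sum_{j<L,\ j\text{ even}}e_j\psi(d_j)\ge\frac{r(L-2)}{24}.$$

Next, let $X$ be the placement of the given algorithm, and let $X^*$ be that of Algorithm 1. The coefficients of $\psi$ in (1) satisfy $|\omega_t|\le2$. Every difference $N_t(X)-N_t(X^*)$ is nonnegative, and these differences sum to at most $\varepsilon nr^2/2\le\varepsilon mr^2$. Therefore

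$$|N_\psi(X)-N_\psi(X^*)|\le2\varepsilon mr^2.$$

Consider the last $\Delta=\lfloor m/r^2\rfloor-1\ge m/(2r^2)$ arrivals. They lie within the range of (7). At each end of this window, the error above is at most $4\varepsilon r^4\Delta\le4r\Delta$. If the migration factor is $\mu$, then

$$(2\mu+1)r\Delta\ge\frac{r(L-2)}{24}\Delta-8r\Delta.$$

Hence $\mu\ge L/48-5$, which proves the theorem. ■

## V. Evaluation

We report no simulations, but illustrate the hedge with an exact calculation. Take $c=8$ and $r=5$ as in Fig. 1, and let $m=280$. Then $\eta=1/14$. After 280 whole tenants, Algorithm 2 splits 130 tenants as $(3,2)$, then 20 as $(3,1,1)$, and finally 18 into single VMs. The baseline keeps using $(3,2)$ for as long as it can.

| Tenants | Cost | Optimum | Baseline | Algorithm 2 |
|---|---|---|---|---|
| 420 | CCF | 140 | 140 | 150 |
| 420 | E-DCF | 840 | 840 | 850 |
| 448 (full) | CCF | 224 | 252 | 242 |
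| 448 (full) | E-DCF | 1064 | 1120 | 1100 |

The hedge pays 10 units at 420 tenants under either cost. At full load, it saves 10 units of CCF and 20 units of E-DCF. The worst CCF ratio in the table falls from $1.125$ to about $1.08$.

## VI. Related Work

The closest work is [9], which supplies the model and Algorithm 1, and treats only the offline problem. The Euclidean construction also appears in the work of Loukaki [10] and of Etkind and Lev [5] on doubly stochastic arrays of smallest support. The component count in Theorem 1 is a weighted form of the count in [5]. At full load, Algorithm 1 is the greedy coupling of two uniform distributions; see [4] for guarantees on that heuristic with general marginals.

Pouring is McNaughton's wrap-around rule [11], which is also next fit in packing with fragmentation [12]. The decomposition (1) is standard. Goel and Estrin [6] used such a reduction to approximate all concave network costs simultaneously.

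The migration factor is due to Sanders, Sivadasan, and Skutella [13]. For bin packing with arbitrary item sizes, Berndt, Jansen, and Klein [3] showed that asymptotic ratio $1+\varepsilon$ requires factor $\Omega(1/\varepsilon)$, and they gave a polynomial upper bound. Their objective is the number of bins. Online balanced graph partitioning [1], [7] also trades communication against migration, but there the uncertainty lies in the traffic among a fixed set of processes. MonkeyTree [14] migrates workers to bound the number of fragmented jobs per rack. The two-stage adversary in Theorem 2 follows a familiar pattern from online bin packing [8].

We know of no earlier competitive ratio or migration bound for the homogeneous problem of [9].

## VII. Conclusion

For equal-size tenants and concave costs, the asymptotic price of not knowing the number of tenants is exactly $8/7$. The migration needed to remove this price is governed by the length of Euclid's algorithm, and migration factor $\Theta(\log(1/\varepsilon))$ reduces it to $1+\varepsilon$.

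Two restrictions in the result without migration are necessary:

- **Departures.** With $r=2$, $c=3$ and $m=2$, three tenants force a split. Removing another tenant makes the optimum zero, so no finite ratio is possible.
- **The cost DCF.** Charge $K(K-1)/2$ links to a tenant with $K$ pieces, and let $m=r=c-1\ge2$. The first $m$ tenants must stay whole, and the next one then costs $r(r-1)/2$. Pouring all $m+1$ tenants costs only $r-1$, so no constant ratio is possible.

We have not determined the best ratio for small $m$. We have also not determined it when one particular concave cost is known in advance. For CCF, that asymptotic ratio lies between $14/13$ and $8/7$.

---

**Correction to the proof of Theorem 2.** The paragraph beginning "In the Euclidean placement at this time" is garbled, although the value of $\mathrm{OPT}_w$ displayed after it is correct. It should read as follows.

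At full load, $h_j=md_j/r$, with $d_2=u$, $d_3=w+1$ and $d_4=w$. Step 2 gives each of the $mu/r$ split tenants one piece of size $u$, whose contribution $w$ cancels the term $-w$ of that tenant. Step 3 creates $m(w+1)/r$ pieces of size $w+1$, each contributing $w$. The remaining $mw/r$ tenants have residual $w+1$, which is placed in pieces of size at most $w$, so each contributes $w+1$. Hence $\mathrm{OPT}_w=2mw(w+1)/r=mw(1-w/r)$.
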